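\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Near-Optimal Policies for Visibility-Based Target Tracking in Polygonal Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game in which a mobile observer keeps a line of sight to an unpredictable target for as long as possible. Zou, Emadi and Bhattacharya optimized the observer's open-loop path around one corner and left the general environment open. We solve the closed-loop problem, to any accuracy $\varepsilon$, in every bounded polygon with holes whose vertices are integer points of $[0,N]^2$. The initial line of sight is assumed to be at least $\varepsilon$ from the obstacles. For any speed ratio $k$, we compute in time polynomial in $N$, $k+1/k$ and $1/\varepsilon$ a strategy of speed $(1+\varepsilon)k$. It tracks for at least $1-\varepsilon$ times the best time guaranteed at speed $k$ with arbitrarily frequent observations, and forever if that time is infinite. When no three vertices are collinear, the comparison extends to observers that react instantaneously, and the computed times converge to the exact optimum. When $k>1$, no extra speed is needed outside an arbitrarily small set of initial positions.
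\end{abstract}

\section{Introduction}

A mobile camera that follows an intruder through a building, or a vehicle through a city, fails as soon as a wall comes between it and its target. A useful motion plan should therefore come with two assurances. The target must remain visible for a stated time whatever it does, and no other plan should be able to promise much more. The second assurance is the harder one, because an intelligent target can threaten several corners at once.

The problem is a two-person zero-sum game, and it was introduced to robotics in \cite{LaValle}. In \cite{Cell}, the authors partition the workspace around a corner and derive sufficient conditions for tracking and for escape. In \cite{ZEB}, Zou, Emadi and Bhattacharya maximize the time for which the observer sees the target's entire reachable disc around a single corner. The synthesis of these trajectories is developed further in \cite{ZB}. Such trajectories use only the initial position of the target. For several corners, \cite{ZEB} proposes a pursuit field without a performance guarantee, and identifies the optimal strategy as an unsolved problem.

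General environments have been treated under various restrictions. In \cite{Takei}, both players use open-loop controls. In \cite{Becerra}, the target is confined to the reduced visibility graph, and visibility is replaced by a stronger relation between cells. In \cite{Abdelkader}, the game is played on a grid. The closed-loop game is computed with an upwind scheme in \cite{Ly}, and there is a general convergence theory for numerical schemes in pursuit games \cite{Bardi,CQS}. However, the tracking time is discontinuous even near one corner \cite{EY}, and a small error in position can break the line of sight. To our knowledge, no earlier method gives, in a bounded number of operations, a strategy that provably preserves visibility for nearly the optimal time in a general polygon.

In this paper, we give such a method for bounded polygons with holes and integer vertices, and for initial lines of sight that stay clear of the obstacles. There are three contributions. First, we compute a strategy that uses a factor $1+\varepsilon$ more speed and loses at most a fraction $\varepsilon$ of the best time achievable with arbitrarily frequent observations (Theorem~\ref{th:main}). This holds for all speed ratios and includes the infinite horizon. Second, if no three vertices are collinear, the same strategy competes with observers that react instantaneously, and an exactly optimal strategy is obtained in the limit (Theorem~\ref{th:limit}). Third, an observer faster than the target needs no extra speed, apart from a small set of initial positions (Theorem~\ref{th:fast}). The gain over the open-loop formulation of \cite{ZEB,ZB} can be infinite even with one corner (Proposition~\ref{pr:gap}). The method does not give trajectories in closed form. Its running time is polynomial in the size $N$ of the coordinates, rather than in $\log N$, and the exponent is far too large for practical use.

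The general plan, which is to trade a little speed for a margin and then solve a finite game, was used by Abel et al.\ \cite{Abel} for a different game, in which one player tries to leave a polygon. Pushing trajectories away from a state constraint goes back to Soner \cite{Soner}. The difficulty here is that no such push exists when obstacles touch the line of sight from both sides. We prove that a successful observer is never close to such a position, except just before the game ends.

The paper proceeds as follows. Section~\ref{sec:statement} defines the game. Section~\ref{sec:corner} studies a line of sight that passes near corners. Section~\ref{sec:general} constructs the strategy and proves its guarantees. Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}
\label{sec:statement}

The free space $F\subset[0,N]^2$ is compact, connected and equal to the closure of its interior. Its boundary consists of pairwise disjoint simple closed polygons with integer vertices and no straight angles. The obstacle region is the open set $O=\mathbb R^2\setminus F$. We say that $F$ is in \emph{general position} if no three vertices are collinear. We write $d$ for the shortest-path distance in $F$, and $B(c,\rho)$ for a closed disc.

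We call the observer the \emph{pursuer} and the target the \emph{evader}. A point $p$ \emph{sees} $e$ if the line of sight (LOS) $[p,e]$ is contained in $F$. The \emph{clearance} of the state $(p,e)$ is the distance from $[p,e]$ to $O$. Both players follow Lipschitz paths in $F$. The evader has speed at most $1$, and the pursuer at most $k>0$.

Fix an initial state. A \emph{strategy} assigns a pursuer path to every evader path, so that $p|_{[0,t]}$ depends only on $e|_{[0,t]}$ \cite{EK}. It is \emph{sampled} if, for some $\delta>0$ and all $i\ge0$, $p|_{[0,(i+1)\delta]}$ depends only on $e|_{[0,i\delta]}$ \cite{Friedman}. Open-loop paths are a special case. A strategy \emph{guarantees} $T\in[0,\infty]$ if $p(t)$ sees $e(t)$ for all $t<T$ and all evader paths.

Let $V_k(p,e)$ be the supremum of the times guaranteed by sampled strategies of speed $k$. Let $\bar V_k(p,e)\ge V_k(p,e)$ be the supremum over all strategies of speed $k$. To treat both cases together, put
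\[
W_k=\begin{cases}\bar V_k&\text{if $F$ is in general position,}\\ V_k&\text{otherwise.}\end{cases}
\]
By standing still, the pursuer shows that $W_k$ is at least the clearance. Our task is to compute a strategy that guarantees nearly $W_k$. In statements about running time, the parameters are rational, and polynomial dependence on their bit length is understood.

\section{Target-Tracking Near Corners}
\label{sec:corner}

In this section, we show that a successful pursuer, after a short step toward the evader, has a whole cone of displacements that preserve visibility. Fix an integer $M$ and a number $\lambda$ with
\begin{equation}\label{eq:M}
M\ge\max\{100N^2,\,2k+2\},\qquad 1/M\le\lambda\le1/2,
\end{equation}
and set
\[
\eta=M^{-5},\quad \sigma=M^{-9},\quad R=M^{-12},\quad r=M^{-22}.
\]
Let $\Gamma(u,\alpha)$ be the closed cone of vectors at angle at most $\alpha$ from the unit vector $u$.

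\subsection{Local Geometry}

A \emph{vertex line} is a line through two vertices. We have $\operatorname{diam}F\le\sqrt2N\le M/70$. Since a nonzero integer determinant has modulus at least $1$, we obtain the following facts.
\begin{itemize}
\item[(G1)] A vertex is at least $70/M$ from any vertex line not containing it. Disjoint edges are at least $70/M$ apart. The angle between two nonparallel vertex lines has sine at least $50/M$.
\end{itemize}

Consider a disc $D$ of radius $10/M$ centered in $F$. Any two edges that meet $D$ are adjacent. Moreover, $D$ cannot meet all three sides of a triangle, since that triangle would have an altitude of at most $30/M$. Hence $F$ agrees in $D$ with a set $F'$ that is a closed sector, a closed half-plane or the whole plane. The \emph{outward direction} $u$ of $D$ is, respectively, the unit bisector of $F'$, the unit normal pointing into $F'$, or any unit vector.

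By (G1), both a sector $F'$ and its complement have angle at least $50/M$. So $F'+\Gamma(u,20/M)\subset F'$ in every case. This has three consequences.
\begin{itemize}
\item[(G2)] If $x\in F\cap D$, $z\in\Gamma(u,20/M)$ and $x+z\in D$, then $x+z\in F$.
\item[(G3)] If $c\in\partial F$ is interior to $D$, $z$ is interior to $\Gamma(u,20/M)$ and $c-z\in D$, then $c-z\in O$.
\item[(G4)] If $x,y\in F$ and $|x-y|\le M^{-2}$, then $d(x,y)\le M|x-y|$.
\end{itemize}
For (G4), center $D$ at $x$ and use (G2) to join both points by segments to $x+\frac{M}{10}|x-y|u$.

\subsection{Safe States}

A state $(p,e)$ in which $p$ sees $e$ is \emph{safe} if the following holds. Whenever $x\in F$ and $d(e,x)<\rho\le\eta$, some point $p'\in B(p,k\rho)$ sees $x$. If $F$ is not in general position, we require in addition that $p'$ see all points of $F$ in some neighborhood of $x$.

\begin{proposition}\label{pr:safe}
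Suppose that a strategy of speed $k$ guarantees $T$, and that either the strategy is sampled or $F$ is in general position. Then every state that it reaches at a time $t<T-\eta$ is safe.
\end{proposition}
\begin{proof}
From time $t$, let the evader follow a shortest path to $x$, arriving at $t_1=t+d(e,x)$. In general position, take $p'=p(t_1)$. Otherwise, choose $t_2\in(t_1,t+\rho)$ so that $(t_1,t_2)$ contains no multiple of $\delta$, and take $p'=p(t_2)$. This point does not depend on the evader's motion after $t_1$. It therefore sees every $y$ with $d(x,y)\le t_2-t_1$. By (G4), these points form a neighborhood of $x$ in $F$.
\end{proof}

\subsection{Contacts on Both Sides of the Line of Sight}

Let $(p,e)$ be safe with $|p-e|>1/M$, and let $q=(1-\lambda)p+\lambda e$. Choose coordinates with $e$ at the origin and $p$ on the positive horizontal axis. Note that
\begin{equation}\label{eq:room}
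|p-q|\ge M^{-2},\qquad |q-e|\ge 1/(2M).
\end{equation}
Call a line \emph{flat} if its slope has modulus at most $\sigma$. An \emph{upper contact} is a point $c\in\partial F$ within distance $R$ of $[e,q]$ such that, near $c$, the set $O$ lies above some flat line through $c$. \emph{Lower contacts} are defined symmetrically. If a contact is not a vertex, its flat line is the line of its edge.

Let $c$ be a contact, and let $u$ be the outward direction of a disc $D\supset B(c,1/M)$. By (G3), the \emph{whisker} $\{c-tu:0<t\le1/M\}$ lies in $O$, and so does the open cone of half-angle $20/M$ around it near $c$. Therefore:
\begin{itemize}
\item[(G5)] The whisker makes an angle of at least $19/M$ with the horizontal. It points upward at an upper contact and downward at a lower contact.
\end{itemize}

\begin{proposition}\label{pr:gate}
A safe state with $|p-e|>1/M$ cannot have both an upper and a lower contact.
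\end{proposition}
\begin{proof}
Suppose that $a$ and $b$ are contacts of opposite kinds. Then $|a-b|>1/M$, since otherwise (G5) applies to both with the same $u$. After a reflection in the horizontal axis, we may assume that $a$ is upper and lies to the left of $b$.

\emph{Step 1: $a$ and $b$ lie on a flat vertex line $L$.}
If both are vertices, the line $L$ through them has slope of modulus at most $3R$. Otherwise, let $L$ be the line of the edge containing one of them that is not a vertex. In both cases, every point within $R$ of $[e,p]$ is within $2R+\sigma M/50\le M^{-8}$ of $L$. In the second case, if the other contact is a vertex, it lies on $L$ by (G1). If it is not a vertex, its edge is flat, hence parallel to $L$, and hence contained in $L$, again by (G1).

An edge at $a$ either lies on $L$ or makes an angle of at least $50/M>2\sigma$ with it. It follows that $O$ lies strictly above $L$ near $a$. Likewise, $O$ lies strictly below $L$ near $b$.

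\emph{Step 2: there is $e^*\in F\cap L$, strictly to the left of $a$, with $|e^*-e|<3M^{-7}$.}
Move from $e$ perpendicularly toward $L$. If an edge is met first, follow that edge toward $L$. By (G1), the edge is not parallel to $L$, it cannot end before reaching $L$, and it reaches $L$ within distance $M^{-7}/50$. We arrive at a point of $F\cap L$ within $M^{-7}$ of $e$. If this point is strictly to the left of $a$, call it $e^*$. Otherwise $|a-e|\le2M^{-7}$, and we take $e^*$ on $L$ slightly to the left of $a$. It belongs to $F$ by Step 1.

By (G4), $d(e,y)<\eta$ for all $y\in F$ sufficiently near $e^*$.

\emph{Step 3: lines of sight from points near $e^*$.}
Consider the strip of points within $2M^{-4}$ of $L$. It contains $B(p,k\eta)$. The whiskers at $a$ and $b$ make angles of at least $18/M$ with $L$, so both leave the strip. The lines carrying them cut the strip in two segments, which lie within $M^{-3}$ of $a$ and $b$, respectively. These segments are disjoint. All points sufficiently near $e^*$ lie to the left of both, and by \eqref{eq:room}, $B(p,k\eta)$ lies to the right of both.

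Suppose that $p'\in B(p,k\eta)$ sees a point $y$ sufficiently near $e^*$. The segment from $y$ to $p'$ avoids both whiskers. So it crosses the first cut on or below $L$, and then the second cut on or above $L$. Height over $L$ is an affine function along the segment. Hence one of the following holds:
\begin{itemize}
\item[(i)] $y$ and $p'$ both lie on $L$;
\item[(ii)] $y$ is strictly below $L$, and $p'$ is strictly above $L$.
\end{itemize}

\emph{Step 4: contradiction.}
If $F$ is not in general position, safety gives a point $p'\in B(p,k\eta)$ that sees a neighborhood of $e^*$ in $F$. Taking $y=e^*$ shows that $p'\in L$. Then all points of $F$ near $e^*$ lie on $L$. This is impossible, since $F$ is the closure of its interior.

Now let $F$ be in general position. By safety and Step 3, no point of $F$ near $e^*$ lies strictly above $L$. So $e^*$ is a vertex or lies on an edge contained in $L$, and $L$ has a vertex at or to the left of $e^*$. A second vertex on $L$ is $a$, or else the right end of the edge containing $a$. It is strictly to the left of $b$, because there is no obstacle above $L$ near $b$. A third is $b$, or else the right end of the edge containing $b$. These are three distinct collinear vertices, a contradiction.
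\end{proof}

\subsection{Displacement of the Pursuer}

\begin{proposition}\label{pr:cone}
Let $(p,e)$ be safe and $q=(1-\lambda)p+\lambda e$. There is a unit vector $u=u(p,e)$ with the following property. If $q'\in B(q,r)$ sees $x\in B(e,r)$, and $z\in\Gamma(u,2/M)$ has $|z|\le r$, then $q'+z$ sees $x$.
\end{proposition}
\begin{proof}
Every point of $[x,q'+z]$ is a point of $[x,q']$ plus $\theta z$, with $0\le\theta\le1$. So if $|p-e|\le1/M$, the outward direction of $B(e,10/M)$ works by (G2). Assume now that $|p-e|>1/M$, and use the coordinates above.

\emph{Case 1: $\partial F$ does not meet $B(q,3r)$.}
By Proposition~\ref{pr:gate} and a reflection, we may assume that there is no upper contact. Take $u=(0,1)$.

\emph{Case 2: $\partial F$ meets $B(q,3r)$.}
We first show that $B(q,R)$ contains a contact. By \eqref{eq:room}, the horizontal segment $I$ with midpoint $q$ and half-length $M^{-2}$ lies in $F$. Let $u$ be the outward direction of $B(q,10/M)$.

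Suppose that $B(q,R)$ contains a vertex $b$. If the free sector at $b$ were convex, (G1) would give $\langle w-b,u\rangle\ge|w-b|/M$ for all its points $w$. Averaging over the two ends of $I$ would give $R\ge(M^{-2}-R)/M$, which is false. So the obstacle sector is convex, and some line through $b$ weakly separates it from $I$. This line passes within $R$ of the midpoint of $I$, so its angle with $I$ has sine at most $RM^2=M^{-10}$. Thus $b$ is a contact.

Suppose instead that $B(q,R)$ contains no vertex. An edge that meets $B(q,3r)$ then contains a full chord of $B(q,R)$, and $I$ does not cross it. Its angle with $I$ therefore has sine at most $3r/R=3M^{-10}$. Its points in $B(q,3r)$ are contacts.

By a reflection, we may assume that this contact is lower. There is then no upper contact, by Proposition~\ref{pr:gate}. By (G5), $u$ points upward, at an angle of at least $19/M$ with the horizontal.

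\emph{Both cases.}
Let $z\ne0$, and sweep the segments
\[
S_t=\{x+\theta(q'+tz-x):0\le\theta\le1\},\qquad 0\le t\le1.
\]
They lie on flat lines and within $2r$ of $[e,q]$, and $z$ points to the upper side of each. Choose $\theta_0<1$ so that $x+\theta(q'-x)\in B(q,2r)$ for $\theta_0\le\theta\le1$. Every swept point with $\theta\ge\theta_0$ lies in $F$. In Case 1 this holds because $B(q,3r)\subset F$, and in Case 2 it follows from (G2).

Suppose that some $S_t$ meets $O$, and let $t^*$ be the infimum of such $t$. Since $S_0\subset F$ and $O$ is open, we have $S_{t^*}\subset F$. Some point $w\in S_{t^*}$ with $\theta\le\theta_0$ is a limit of points of $O\cap S_t$ as $t\downarrow t^*$. These points lie strictly above the line of $S_{t^*}$.

If $w\ne x$, then $w$ is interior to $S_{t^*}$. Near $w$, the set $O$ is a sector or a half-plane that misses $S_{t^*}$, so it lies above $S_{t^*}$. Thus $w$ is an upper contact. If $w=x$, then $O$ near $x$ is an open sector or half-plane with apex $x$. It contains directions that approach the direction of $S_{t^*}$ from above, but not that direction itself. So an edge runs from $x$ along $S_{t^*}$ with $O$ above it, and its interior points near $x$ are upper contacts. Both alternatives are excluded, so $S_1\subset F$.
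\end{proof}

\section{Target Tracking in a General Environment}
\label{sec:general}

In this section, we define a finite game whose pursuer strategies can be executed in $F$. We then use Proposition~\ref{pr:cone} to show that almost nothing is lost by playing it.

\subsection{Interpretation as a Finite Game}

Put $\Delta=M^{-32}$ and $h=M^{-35}$, and fix a speed $v\le M$. Let $Y=h\mathbb Z^2\cap[0,N]^2$. Triangulate $F$ without adding vertices, which gives at most $2N^2$ triangles. Cut each into $(2N/h)^2$ congruent triangles of diameter at most $h$, and let $X$ be the set of their vertices. For $e\in F$, let $[e]$ be a vertex of a small triangle containing $e$. Then $d(e,[e])\le h$ and $|X||Y|\le M^{143}$.

A pair $(y,x)\in Y\times X$ is \emph{clear} if every point of $B(y,v\Delta)$ sees every point of $F\cap B(x,2\Delta)$. This is a version of the reachable-disc requirement of \cite{ZEB}, imposed for one period only. In each round, the pursuer first moves from $y$ to some $y'\in Y$ with $|y'-y|\le v\Delta$. The evader then moves from $x$ to some $x'\in X$ with $d(x,x')\le\Delta+2h$.

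Let $J(y,x)$ be the number of consecutive clear pairs, starting with $(y,x)$, that the pursuer can force. Thus $J=0$ on pairs that are not clear, and elsewhere
\begin{equation}\label{eq:J}
J(y,x)=1+\max_{y'}\min_{x'}J(y',x').
\end{equation}
The sets $\{J\ge n\}$ decrease with $n$, and each is obtained from the previous one by the same rule. They therefore stabilize within $|X||Y|$ steps. In particular,
\begin{equation}\label{eq:inf}
J\ge M^{143}\quad\Longrightarrow\quad J=\infty.
\end{equation}

Since $F$ is a union of triangles, clearness is a first-order sentence over the reals with a fixed number of variables and polynomials of bounded degree. Such sentences are decidable in polynomial time \cite{Collins}. The same applies to the legality of a move, because a shortest path of length less than $1$ bends at most once. Hence the table $J$, together with the maximizing moves in \eqref{eq:J}, can be computed in time polynomial in $M$.

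\begin{proposition}\label{pr:real}
Let $(p_0,e_0)$ have clearance at least $\varepsilon$. Let $v<k'\le2k$ and $t_0=\varepsilon/(2k+2)$. If $y_0\in Y$ and $|y_0-p_0|\le(k'-v)t_0$, then the table gives a sampled strategy of speed $k'$ that guarantees $\Delta J(y_0,[e_0])$.
\end{proposition}
\begin{proof}
At time $i\Delta$, put $x_i=[e(i\Delta)]$. Successive points $x_i$ are legal evader moves. If $(y_i,x_i)$ is clear, let $y(t)$ move uniformly during the next period from $y_i$ to a maximizer $y_{i+1}$ of \eqref{eq:J}. In that period, $y(t)\in B(y_i,v\Delta)$ and $e(t)\in B(x_i,2\Delta)$, so $y(t)$ sees $e(t)$. At the first pair that is not clear, let $y(t)$ stop for good. Since $y_0\in B(p_0,\varepsilon)\subset F$, the path $y$ stays in $F$.

The pursuer follows
\[
p(t)=y(t)+\max\{0,1-t/t_0\}\,(p_0-y_0).
\]
Its speed is at most $k'$. For $t\le t_0$, both players are within $\varepsilon$ of their initial positions, so the LOS lies in $F$. For $t\ge t_0$, we have $p(t)=y(t)$.
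\end{proof}

From now on, the pursuer uses the best admissible $y_0$, and $T(p_0,e_0)$ denotes the resulting guaranteed time.

\subsection{Comparison With the Continuous Game}

The next proposition converts an arbitrary strategy into one for the finite game. We move the pursuer a fraction $\lambda$ of the way toward the evader, and add a slowly turning offset of size at most $s=M^{-26}$. The offset is used only in the proof, and the algorithm does not compute it.

\begin{proposition}\label{pr:complete}
Suppose that
\begin{equation}\label{eq:v}
(1-\lambda)k+\lambda+1/M\le v\le M.
\end{equation}
For every state $(p_0,e_0)$, there is $y_0\in Y$ within $2s$ of $(1-\lambda)p_0+\lambda e_0$ such that
\begin{equation}\label{eq:lower}
\Delta J(y_0,[e_0])\ge(1-3M^{-3})\,(W_k(p_0,e_0)-\eta).
\end{equation}
\end{proposition}
\begin{proof}
We may assume that $W_k(p_0,e_0)>\eta$. Take any $\tau$ with $\eta<\tau<W_k(p_0,e_0)$, and a strategy as in Proposition~\ref{pr:safe} that guarantees $\tau$. Put $\Delta'=\Delta+3h$. Since $Y$ is finite, it suffices to find $y_0$ with $J(y_0,[e_0])\ge(\tau-\eta)/\Delta'$.

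\emph{Construction.}
Let $x_0=[e_0],x_1,\dots$ be the evader's positions in the finite game, and put $e_i=x_i$ for $i\ge1$. A virtual evader travels from $e_i$ to $e_{i+1}$ along a fixed shortest path during $[i\Delta',(i+1)\Delta']$, with speed at most $1$. Let $p_i$ be the position at time $i\Delta'$ prescribed by the strategy. It is determined by $x_0,\dots,x_i$. We use only indices with $i\Delta'<\tau-\eta$, so every $(p_i,e_i)$ is safe.

Let $m=M^8$. Put $u_j=u(p_{jm},e_{jm})$ and $u_{-1}=u_0$. For $i=(j+\theta)m$, with $j$ an integer and $0\le\theta<1$, define
\[
q_i=(1-\lambda)p_i+\lambda e_i,\qquad z_i=s\big((1-\theta)u_{j-1}+\theta u_j\big).
\]
Let $y_{i+1}$ be a point of $h\mathbb Z^2$ nearest to $q_i+z_i$, and let $y_0=y_1$. Then $|y_0-q_0|\le2s$, and $y_{i+1}$ is chosen before $x_{i+1}$ is known.

\emph{Speed.}
We have $|z_{i+1}-z_i|\le2s/m=2\Delta/M^2$. By \eqref{eq:v},
\[
|y_{i+2}-y_{i+1}|\le\Big(v-\frac1M\Big)\Delta'+\frac{2\Delta}{M^2}+2h\le v\Delta.
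\]

\emph{Visibility.}
We claim that every $y\in B(q_i+z_i,M^{-30})$ sees every $x\in F\cap B(e_i,M^{-30})$. By (G4), $d(e_i,x)\le M^{-29}$. Safety with $\rho=2M^{-29}$ gives a point $p'$ within $M^{-28}$ of $p_i$ that sees $x$. The point $q'=(1-\lambda)p'+\lambda x$ also sees $x$, and $|q'-q_i|\le M^{-28}$.

Write $z_i=s_1u+s_2u'$, where $u,u'$ are $u_{j-1},u_j$ in some order, $s_1\ge s/2$ and $s_2\ge0$. Then $y=q'+z+s_2u'$, where
\[
|z-s_1u|\le M^{-28}+M^{-30}\le s_1/M.
\]
Hence $z\in\Gamma(u,2/M)$.

The states that define $u$ and $u'$ occurred at most $2m$ steps earlier. Since then, $q_i$ and $e_i$ have moved by at most $2mM\Delta'\le r/4$. The points $q'$ and $q'+z$ are within $2s$ of $q_i$, and $x$ is within $2s$ of $e_i$. So Proposition~\ref{pr:cone} applies at both states. The first application shows that $q'+z$ sees $x$. The second shows that $q'+z+s_2u'=y$ sees $x$. This proves the claim.

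The claim gives $y_{i+1}\in F$, so $y_{i+1}\in Y$. Both $v\Delta+h$ and $2\Delta+\Delta'$ are less than $M^{-30}$. Hence $(y_0,x_0)$ and all the pairs $(y_{i+1},x_{i+1})$ are clear. There are at least $(\tau-\eta)/\Delta'$ of them.
\end{proof}

If $M\ge1/\varepsilon$ and $(p_0,e_0)$ has clearance at least $\varepsilon/2$, then $3M^{-3}\le\varepsilon/4$ and $\eta\le(\varepsilon/4)W_k(p_0,e_0)$. In that case \eqref{eq:lower} gives
\begin{equation}\label{eq:ratio}
\Delta J(y_0,[e_0])\ge(1-\varepsilon/2)\,W_k(p_0,e_0).
\end{equation}

\subsection{Strategy of the Pursuer}

We can now assemble the main result.

\begin{theorem}\label{th:main}
Let $F$ be as in Section~\ref{sec:statement}, let $k>0$ and let $0<\varepsilon\le1/2$. A table with the following property can be computed in time polynomial in $N$, $k+1/k$ and $1/\varepsilon$. From every state $(p,e)$ of clearance at least $\varepsilon$, it gives a sampled strategy of speed $(1+\varepsilon)k$ and a time $T(p,e)$ guaranteed by that strategy, with
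\[
(1-\varepsilon)\,V_k(p,e)\le T(p,e)\le V_{(1+\varepsilon)k}(p,e).
\]
In particular, $T=\infty$ whenever $V_k=\infty$. If $F$ is in general position, both statements hold with $\bar V_k$ in place of $V_k$.
\end{theorem}
\begin{proof}
Take $v=(1+\varepsilon/2)k$ and $k'=(1+\varepsilon)k$. Put $\beta=(k'-v)t_0=\varepsilon^2k/(4k+4)$. Let $M$ be the least integer not smaller than $100N^2$, $2k+2$ and $2N/\beta$, and let $\lambda=1/M$. Then \eqref{eq:v} holds, because $2/M\le\beta\le\varepsilon k/2$. Also $M\ge1/\varepsilon$.

The point $y_0$ of Proposition~\ref{pr:complete} is within $\sqrt2N/M+2s\le\beta$ of $p$, so it is admissible in Proposition~\ref{pr:real}. The lower bound follows from \eqref{eq:ratio}. The upper bound holds because a sampled strategy of speed $k'$ guarantees $T$.
\end{proof}

The table thus also decides the game of kind, up to the gap in speed. If $T=\infty$, it exhibits a strategy of speed $(1+\varepsilon)k$ that tracks forever. If $T<\infty$, it certifies that $W_k\le T/(1-\varepsilon)$.

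In general position the gap closes in the limit, even at states where the optimal time is discontinuous. We say that strategies converge if their responses to each evader path converge uniformly on bounded time intervals.

\begin{theorem}\label{th:limit}
Let $F$ be in general position, let $k>0$, and let $(p,e)$ have positive clearance. Apply Theorem~\ref{th:main} with $\varepsilon=1/n$ for large $n$, and let $T_n$ be the computed time. Then $T_n\to\bar V_k(p,e)$ in $[0,\infty]$. The computed strategies have a cluster point, and every cluster point is a strategy of speed $k$ that guarantees $\bar V_k(p,e)$.
\end{theorem}
\begin{proof}
We use a standard compactness argument. The $2k$-Lipschitz paths in $F$ that start at $p$ form a compact space, by the Arzel\`a--Ascoli theorem. By Tychonoff's theorem, so do the maps from evader paths to this space. Hence cluster points exist.

Dependence on the past only is a closed condition, and so are a speed bound and visibility at a given time. A cluster point of any subsequence is therefore a strategy of speed $k$, and it guarantees the lower limit of $T_n$ along that subsequence. Choosing a subsequence that realizes the upper limit gives $\limsup T_n\le\bar V_k$. Theorem~\ref{th:main} gives $\liminf T_n\ge\bar V_k$. Both assertions follow.
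\end{proof}

\subsection{Evader-Based Partition for a Faster Pursuer}

As in \cite{ZEB}, we fix the evader and classify the initial positions of the pursuer by their tracking time. For $k>1$, we show that this time is monotone along each ray from the evader. This allows us to dispense with the extra speed.

\begin{theorem}\label{th:fast}
Let $F$ be as in Section~\ref{sec:statement}, and let $k>1$.
\begin{enumerate}
\item For every $e$ and every unit vector $\omega$, the function $f(\rho)=W_k(e+\rho\omega,e)$ is nonincreasing on the interval of $\rho>0$ where the clearance is positive.
\item For $0<\varepsilon\le1/2$, a table of sampled strategies of speed $k$ can be computed in time polynomial in $N$, $k$, $1/(k-1)$ and $1/\varepsilon$, with the following property. For every $e$ and every ray from $e$, the guaranteed time satisfies
\[
(1-\varepsilon)\,W_k(p,e)\le T(p,e)\le W_k(p,e)
\]
at all points $p$ of the ray for which $(p,e)$ has clearance at least $\varepsilon$, except for a set covered by intervals of total length at most $\varepsilon$.
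\end{enumerate}
\end{theorem}
\begin{proof}
Let $0<\lambda\le1/2$, $k'=k$ and $v=k-\lambda(k-1)/2$. Put $\beta=(k'-v)t_0=\lambda(k-1)\varepsilon/(4k+4)$, and take an integer
\begin{equation}\label{eq:Mfast}
M\ge\max\{100N^2,\,2k+2,\,1/\beta\}.
\end{equation}
Then \eqref{eq:M} and \eqref{eq:v} hold, $M\ge1/\varepsilon$, and $2s\le\beta$.

Write $\rho^+=\rho/(1-\lambda)$, and let $T(\rho)$ be the guaranteed time from $(e+\rho\omega,e)$. Suppose that the clearance is at least $\varepsilon$ at $\rho$ and at least $\varepsilon/2$ at $\rho^+$. Apply Proposition~\ref{pr:complete} at $\rho^+$ and Proposition~\ref{pr:real} at $\rho$. By \eqref{eq:ratio},
\begin{equation}\label{eq:ray}
f(\rho)\ge T(\rho)\ge(1-\varepsilon/2)f(\rho^+).
\end{equation}
By \eqref{eq:inf}, we also have $T(\rho)=\infty$ if $f(\rho^+)\ge M^{143}$. Letting $\varepsilon\to0$ in \eqref{eq:ray} gives $f(\rho)\ge f(\rho^+)$ whenever the clearance at $\rho^+$ is positive. Since $\lambda$ is arbitrary, the first assertion follows.

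For the second, let $\lambda$ be the reciprocal of an integer with
\[
\lambda\le\min\Big\{\frac{\varepsilon}{10N},\ \frac1{2k+2},\ \frac{(k-1)\varepsilon}{4k+4}\Big\}.
\]
Then $M=\lambda^{-2}$ satisfies \eqref{eq:Mfast}. If the clearance at $\rho$ is at least $\varepsilon$, then $\rho^+-\rho\le3\lambda N\le\varepsilon/2$, so \eqref{eq:ray} applies.

Let $g=\min\{f,2M^{143}\}$. Call such a $\rho$ \emph{exceptional} if $g(\rho^+)<(1-\varepsilon/2)g(\rho)$. Suppose that $\rho$ is not exceptional. If $f(\rho)\ge2M^{143}$, then $f(\rho^+)\ge M^{143}$ and $T(\rho)=\infty$. Otherwise,
\[
T(\rho)\ge(1-\varepsilon/2)^2f(\rho)\ge(1-\varepsilon)f(\rho).
\]

Consider $n$ exceptional points that are pairwise more than $3\lambda N$ apart. Their intervals $[\rho,\rho^+]$ are disjoint, and $g$ drops by a factor $1-\varepsilon/2$ across each. On this range, $g$ is nonincreasing with values in $[\varepsilon/2,2M^{143}]$. Hence $n\le(2/\varepsilon)\ln(4M^{143}/\varepsilon)$. Taking a maximal such family, we cover the exceptional set by intervals of total length at most
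\[
\frac{12\lambda N}{\varepsilon}\ln\frac{4M^{143}}{\varepsilon}\le\frac{CN\sqrt\lambda}{\varepsilon},
\]
where $C$ is an absolute constant. This is at most $\varepsilon$ if also $\lambda\le\varepsilon^4/(CN)^2$. All the conditions can be met with $M$ polynomial in the stated parameters.
\end{proof}

\subsection{Comparison Around a Single Corner}

Finally, we compare our strategy with the open-loop formulation of \cite{ZEB,ZB}. Take the pentagon
\[
F=\{(\xi_1,\xi_2):|\xi_1|\le2,\ -|\xi_1|/2\le\xi_2\le2\}.
\]
It is in general position, it fits in $[0,4]^2$ after a translation, and its only occluding corner is the origin. Let $p_0=(1,\varepsilon)$ and $e_0=(-1,\varepsilon)$, with $0<\varepsilon\le1/2$. This state has clearance $\varepsilon$.

\begin{proposition}\label{pr:gap}
From $(p_0,e_0)$, the strategy of Theorem~\ref{th:main} for $k=1$ tracks forever with speed $1+\varepsilon$. The best time guaranteed by an open-loop path of the same speed tends to $0$ as $\varepsilon\to0$.
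\end{proposition}
\begin{proof}
We use a mirroring strategy, in the spirit of \cite{Cell}. When the evader is at $(\xi_1,\xi_2)$, the pursuer is at $(-\xi_1,|\xi_2|)$. Its speed is at most $1$. If $\xi_2\ge0$, both players lie in a rectangle contained in $F$. If $\xi_2<0$, the LOS passes through the origin, which sees all of $F$. So $\bar V_1(p_0,e_0)=\infty$, and Theorem~\ref{th:main} gives the first assertion.

Suppose that the second assertion fails. Then a sequence of open-loop paths, all guaranteeing the same positive time, converges as $\varepsilon\to0$ to a path $p(t)$ of speed at most $1$ starting at $(1,0)$. For small $t$, put $\alpha=\arcsin t$ and $x_t=-\cos\alpha\,(\cos\alpha,\sin\alpha)$. The evader can reach $x_t+(0,\varepsilon)$ at time $t$, so in the limit $p(t)$ sees $x_t$. Hence $p(t)$ lies on or above the line through $x_t$ and the origin.

This half-plane is at distance exactly $t$ from $(1,0)$, and its nearest point is $-x_t$. So $p(t)=-x_t$ for all small $t$. But this path has speed $1/\cos\alpha>1$, a contradiction.
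\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We considered closed-loop target tracking in bounded polygons with holes and integer vertices. We showed that a small amount of spare speed can be converted into a margin of visibility. This reduces the problem to a finite game of pseudo-polynomial size, and gives near-optimal strategies from initial states with a prescribed clearance. A faster pursuer needs no spare speed from most such states. In general position, the exact optimum is recovered in the limit.

Several questions remain. We have not optimized the powers of $M$. Proposition~\ref{pr:real} is valid for any mesh with $h\le\Delta$, so a coarse table still gives a certified tracking time, although not a certified ratio to the optimum. We do not know whether the running time can be made polynomial in the number of vertices, $\log N$ and $1/\varepsilon$, or whether perpetual tracking at an exactly prescribed speed is decidable. Teams of pursuers and nonholonomic players are also left for future work.

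\end{document}
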